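\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Vw}{\mathcal{V}_w}
\newcommand{\Pw}{\mathcal{P}_w}
\newcommand{\Hw}{\mathcal{H}_w}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\newcommand{\vnbr}[1]{\big\|#1\big\|_{\mu\pi_b}}
\newcommand{\eV}{\epsilon_{\mathrm{app}}^{V}(\lambda)}
\newcommand{\epi}{\epsilon_{\mathrm{app}}^{\pi}(\lambda)}
\newcommand{\enu}{\epsilon_{\mathrm{app}}^{\nu}}
\newcommand{\eres}{\epsilon_{\mathrm{res}}}
\newcommand{\estat}{\epsilon_{\mathrm{stat}}(T)}
\newcommand{\ebar}{\bar\epsilon_{\mathrm{stat}}(T)}
\newcommand{\Vhat}{\widehat V_w^*}
\newcommand{\pihat}{\widehat\pi_w^*}
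\newcommand{\VN}{\widehat V_w^N}

\title{SBEED Revisited: A Short Proof of the Error Bound\\
with Nonlinear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main guarantee for Smoothed Bellman Error Embedding (SBEED), due to Dai et al., bounds the error of a value function learned with nonlinear approximators from a single off-policy trajectory. Its proof compares several intermediate solutions and imports results on approximation, packing numbers and mixing processes. We give a short proof that follows one quantity, the Bellman residual. Two identities give the error decomposition, and Sauer's lemma is the only result we quote for the statistical error. We obtain the high-probability bound with its published coefficients, together with a sharper form whose squared smoothing bias is linear in the horizon. If the statistical term is instead read as the realized excess risk, its coefficient becomes $4$, and we show that the published coefficient $2$ is false under that reading.
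\end{abstract}

\section{Introduction}

Many reinforcement learning methods look for a value function that nearly satisfies the Bellman equation on observed transitions. With function approximation and off-policy data, iterating the Bellman operator may diverge, while minimizing the squared residual directly calls for two independent successors of each state-action pair \citep{Baird95}. The SBEED algorithm of \citet{Dai18} addresses both problems. It smooths the equation with an entropy term and fits the residual with a dual function.

The analysis of SBEED culminates in Theorem~7 of \citet{Dai18}, which bounds the value error by a sum of approximation, smoothing, statistical and optimization errors. The published proof has two parts:
\begin{itemize}
\item a deterministic part, which compares the empirical, best parametric, smoothed optimal and optimal solutions, using two strong convexity arguments and approximation estimates from earlier papers;
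\item a statistical part (their Theorem~6), which combines two lemmas of \citet{Antos08} with the packing theorem of \citet{Haussler95}.
\end{itemize}

\paragraph{Contributions} We replace both parts with short, elementary arguments. In particular,
\begin{itemize}
\item the value error is compared with the residual in one step. We never estimate the distance between two policies, so both strong convexity arguments and the best parametric policy drop out;
\item the restricted dual class is handled by completing a square, which replaces the imported approximation estimates;
\item the statistical error follows by splitting the trajectory into arithmetic progressions and counting threshold patterns. No packing theorem or tail inequality for dependent data is quoted.
\end{itemize}
The setting is unchanged: arbitrary state spaces, infinite nonconvex function classes that need not contain the solution, and one $\beta$-mixing path. The bound holds for any output of the optimizer, so the stationary-point result that \citet{Dai18} quote from \citet{GhaLan13} plays no role. Section~\ref{sec:main} compares our statement with the published one, including two variants of the latter that are false.

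\section{Preliminaries}\label{sec:prelim}

Consider a Markov decision process $(\Scal,\Acal,P,R,\gamma)$ with bounded rewards and $\gamma\in(0,1)$, and write $(PV)(s,a)=\EE_{s'|s,a}[V(s')]$. Fix $\lambda>0$. The optimal and smoothed optimal value functions are the bounded solutions of
\begin{equation}\label{eq:bellman}
V^*(s)=\max_a\,(R+\gamma PV^*)(s,a),\qquad
V_\lambda^*(s)=\lambda\log\sum_a\exp\frac{(R+\gamma PV_\lambda^*)(s,a)}{\lambda}.
\end{equation}
The \emph{residual} of a value function $V$ and a policy $\pi$ is the function of $(s,a)$ given by
\[
\Delta_{V,\pi}:=R+\gamma PV-V-\lambda\log\pi .
\]
The smoothed optimal policy is $\pi_\lambda^*=\exp\big((R+\gamma PV_\lambda^*-V_\lambda^*)/\lambda\big)$, so that $\Delta_{V_\lambda^*,\pi_\lambda^*}=0$.

The data are transitions $Z_i=(s_i,a_i,s_{i+1})$, $1\le i\le T$, generated by a behavior policy $\pi_b$ with stationary distribution $\mu$. Functions of $(s,a,s')$ are integrated against $\mu(ds)\pi_b(a|s)P(ds'|s,a)$, and $\nbr{\cdot}$ is the associated $L_2$ norm. Value errors are measured by $\vnbr{V}:=\nbr{\gamma PV-V}$.

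Let $\Vw$, $\Pw$ and $\Hw$ be the classes of value functions, policies and dual functions. For $(V,\pi,\nu)\in\Vw\times\Pw\times\Hw$, put
\[
\phi_{V,\pi,\nu}(s,a,s'):=2\nu(s,a)\big(R(s,a)+\gamma V(s')-V(s)-\lambda\log\pi(a|s)\big)-\nu(s,a)^2 .
\]
The population and empirical objectives of SBEED are
\[
\ell_w(V,\pi):=\sup_{\nu\in\Hw}\EE[\phi_{V,\pi,\nu}],\qquad
\widehat\ell_T(V,\pi):=\sup_{\nu\in\Hw}\frac1T\sum_{i=1}^T\phi_{V,\pi,\nu}(Z_i).
\]
Let $(\Vhat,\pihat)$ be any minimizer of $\widehat\ell_T$ over $\Vw\times\Pw$, and let $\VN\in\Vw$ be the output of the algorithm after $N$ iterations. As usual, suprema over these classes are assumed measurable.

\begin{assumption}[Boundedness]\label{as:bounded}
We have $\nbr{R}_\infty\le C_R$, and $\nbr{\log\pi}_\infty\le C_\pi$ for $\pi=\pi_\lambda^*$ and all $\pi\in\Pw$. The classes $\Vw$ and $\Hw$ are uniformly bounded, and the square function is $K$-Lipschitz on an interval containing $0$ and the values of all residuals and dual functions from these classes.
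\end{assumption}

\begin{assumption}[Sample path]\label{as:path}
The chain $(s_i)$ is stationary, and its mixing coefficients satisfy $\beta_m\le\bar\beta\exp(-bm^\kappa)$ for some $\bar\beta,b,\kappa>0$. Here $\beta_m$ is the total variation distance between the law of $(s_1,s_{1+m})$ and $\mu\otimes\mu$.
\end{assumption}

These are the hypotheses of \citet{Dai18}, including the bounds on the classes that they use in their Appendix~D. The bound on $\log\pi_\lambda^*$ forces $\Acal$ to be finite. In their notation,
\[
H^*=\log|\Acal|,\qquad C_\infty=\max\Big\{\frac{C_R}{1-\gamma},\,C_\pi\Big\},\qquad C_\nu=\sup_{\nu\in\Hw}\nbr{\nu}.
\]
All we need about $K$ is that residuals and dual functions have norm at most $K+C_\infty$.

Finally, the approximation and statistical errors are
\begin{align*}
\eV&:=\inf_{V\in\Vw}\nbr{V-V_\lambda^*}_\infty, &
\epi&:=\inf_{\pi\in\Pw}\lambda\nbr{\log\pi-\log\pi_\lambda^*}_\infty,\\
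\enu&:=\sup_{V\in\Vw,\,\pi\in\Pw}\ \inf_{\nu\in\Hw}\nbr{\Delta_{V,\pi}-\nu}, &
\estat&:=\ell_w(\Vhat,\pihat)-\inf_{\Vw\times\Pw}\ell_w .
\end{align*}
\citet{Dai18} take worst-case sup-norm errors over classes of targets containing these, which can only enlarge the bounds below. The logarithmic form of $\epi$ is that of their Appendix~D.1.

\section{A Residual View of the Value Error}

We first pass from the value error to the residual, and then from the residual to the SBEED objective. Each step rests on one identity. The proofs are in Appendix~\ref{app:residual}.

\subsection{Smoothing Bias}

Let $g:=V^*-R-\gamma PV^*\ge0$ be the action gap of the unsmoothed problem. For every pair $(V,\pi)$,
\begin{equation}\label{eq:gap}
\gamma P(V-V^*)-(V-V^*)=\Delta_{V,\pi}+(g+\lambda\log\pi).
\end{equation}
The last bracket does not involve $V$, and it accounts for the whole smoothing bias.

\begin{proposition}[Value error]\label{prop:value}
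Under Assumption~\ref{as:bounded}, all $V\in\Vw$ and $\pi\in\Pw$ satisfy
\[
\vnbr{V-V^*}\le\nbr{\Delta_{V,\pi}}+B_\lambda,\qquad\text{where}\quad
B_\lambda^2:=\lambda^2C_\pi\Big(2C_\pi+\frac{\gamma H^*}{1-\gamma}\Big).
\]
\end{proposition}

\paragraph{Remark.} The published proof instead uses the estimate $\vnbr{V_\lambda^*-V^*}^2\le(2\gamma^2+2)\big(\frac{\gamma\lambda H^*}{1-\gamma}\big)^2$. This estimate fails for small $\gamma$, since its left side equals $(\lambda H^*)^2$ when $R=0$. Working with $g$ justifies the factor $\gamma$ in the final bound.

\subsection{Approximation Error}

Conditioning on $(s,a)$ and completing the square gives
\begin{equation}\label{eq:square}
\EE[\phi_{V,\pi,\nu}]=2\EE[\nu\Delta_{V,\pi}]-\nbr{\nu}^2=\nbr{\Delta_{V,\pi}}^2-\nbr{\Delta_{V,\pi}-\nu}^2 .
\end{equation}
Thus $\ell_w$ is the squared norm of the residual minus its squared distance to $\Hw$.

\begin{proposition}[Residual of the empirical solution]\label{prop:res}
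Let $\eres:=\inf_{\Vw\times\Pw}\nbr{\Delta_{V,\pi}}$. Then
\[
\big\|\Delta_{\Vhat,\pihat}\big\|^2\le\eres^2+(\enu)^2+\estat,\qquad
\eres\le(1+\gamma)\eV+\epi .
\]
\end{proposition}

\section{Theoretical Analysis}

We bound the statistical error in Section~\ref{sec:stat} and state the main theorem in Section~\ref{sec:main}. Both proofs are in Appendix~\ref{app:analysis}.

\subsection{Statistical Error}\label{sec:stat}

The pseudo-dimension of a function class is the VC dimension of its subgraphs $\{(z,t):f(z)>t\}$. As in the original analysis, suppose that the pseudo-dimensions of $\Vw$, $\Pw$ and $\Hw$ are finite, and let $D\ge1$ bound their sum. Let $C\ge1$ bound $|R|$ and all the functions $|V|$, $|\lambda\log\pi|$, $|\nu|$ and $|\phi_{V,\pi,\nu}|$. For $\delta\in(0,1)$, set
\[
\ebar:=2\sqrt{\frac{M\max(M/b,1)^{1/\kappa}}{C_2T}},\qquad
M:=\log\frac{T\big(2(403\,CT^2)^D+\bar\beta\big)}{\delta},\qquad C_2:=\frac1{128C^2}.
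\]

\begin{theorem}[Statistical error]\label{thm:stat}
Under Assumptions~\ref{as:bounded} and~\ref{as:path}, $\estat\le\frac12\ebar$ with probability at least $1-\delta$.
\end{theorem}

The expression $\ebar$ is the bound in Theorem~6 of \citet{Dai18}, whose statement leaves $M$ and $C_2$ unspecified. Their appendix gives the same formula for $C_2$ in terms of a bound $C$ on $|\phi|$. Our $M$ is at most an absolute constant times theirs.

\subsection{Error Decomposition}\label{sec:main}

\begin{theorem}[Error decomposition]\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:path}, on every sample path,
\begin{equation}\label{eq:sharp}
\vnbr{\VN-V^*}\le\sqrt{\eres^2+(\enu)^2+\estat}+B_\lambda+\vnbr{\VN-\Vhat}.
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\vnbr{\VN-V^*}^2\le{}&12(K+C_\infty)\enu+2C_\nu(1+\gamma)\eV+6C_\nu\epi\\
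&+16\lambda^2C_\pi^2+(2\gamma^2+2)\Big(\frac{\gamma\lambda H^*}{1-\gamma}\Big)^2
+2\ebar+2\vnbr{\VN-\Vhat}^2 .
\end{split}
\end{equation}
With $4\estat$ in place of $2\ebar$, inequality \eqref{eq:main} holds on every sample path.
\end{theorem}

Inequality \eqref{eq:main} is Theorem~7 of \citet{Dai18}, coefficient for coefficient, with the statistical term given by the bound of their Theorem~6. Inequality \eqref{eq:sharp} says more. After squaring, the approximation errors enter quadratically, and the smoothing bias has one factor $1/(1-\gamma)$ rather than two. In both bounds, as in the original, $C_\pi$ may depend on $\lambda$ and $\gamma$.

Two variants of \eqref{eq:main} can be read from \citet{Dai18}. Taken literally, their main text has the realized excess risk $2\estat$ in place of $2\ebar$. The restatement in their appendix keeps $2\ebar$ but puts coefficient $1$ on the optimization error. Appendix~\ref{app:example} shows that neither can be proved.

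\begin{proposition}[Failure of the two variants]\label{prop:false}
Both variants fail on a two-state problem with zero approximation errors.
\end{proposition}

\section{Related Work}

The algorithm, the setting and the form of \eqref{eq:main} are due to \citet{Dai18}. The consistency equation $\Delta_{V_\lambda^*,\pi_\lambda^*}=0$ appears in \citet{Rawlik12} and \citet{Nachum17}. The closest later analysis is that of \citet{Touati20}, who also work through the residual of the empirical solution and use approximation errors analogous to $\eres$ and $\enu$. They bound policy suboptimality under a concentrability condition, and obtain a faster rate in the realizable case through several applications of Bernstein's inequality. Their result concerns finite classes and independent samples, so it does not contain Theorem~\ref{thm:main}. \citet{Kang25} obtain fast rates for stochastic gradient descent--ascent on a soft Bellman residual, under Polyak--{\L}ojasiewicz conditions. We do not pursue these faster rates.

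The individual tools are known. Identity \eqref{eq:square} underlies the auxiliary function of \citet{Antos08} and the variance cancellation in SBEED. Restricted dual classes are studied by \citet{Patterson22}, and \citet{Kang25} state the squared-distance formula for their objective. Comparing a mixing sequence with an independent one is classical \citep{Yu94}, and the version with arithmetic progressions follows \citet{Karandikar02}. Covering a class by thresholding and Sauer's lemma is textbook material \citep[Chapter~12]{Anthony99}. What we add is the route through \eqref{eq:gap}, the second-moment bound on the action gap, and the short derivation of the published coefficients.

\section{Conclusion}

The error bound for SBEED follows from two identities for the residual and an elementary uniform deviation bound. The argument keeps the generality of the original, sharpens its smoothing and approximation terms, and shows which form of the published inequality is valid.

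\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Properties of the Residual}\label{app:residual}

Write $x:=\lambda C_\pi$ and $y:=\gamma\lambda H^*/(1-\gamma)$, so that $B_\lambda^2=2x^2+xy$.

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Let $u:=V_\lambda^*-V^*$. The log-sum-exp in \eqref{eq:bellman} exceeds the corresponding maximum by an amount in $[0,\lambda H^*]$. Subtracting the two equations therefore gives $\gamma\inf u\le u\le\gamma\sup u+\lambda H^*$, and hence $0\le u\le\lambda H^*/(1-\gamma)$.

At $(V_\lambda^*,\pi_\lambda^*)$, identity \eqref{eq:gap} reads
\[
g=-\lambda\log\pi_\lambda^*+\gamma Pu-u .
\]
Thus $0\le g\le x+y$. Stationarity of $\mu$ gives $\EE[Pu]=\EE[u]\ge0$, so $\EE[g]\le x$ and $\nbr{g}^2\le x(x+y)$. For $\pi\in\Pw$, the functions $g$ and $\lambda\log\pi$ have opposite signs, whence
\[
\nbr{g+\lambda\log\pi}^2\le\nbr{g}^2+x^2\le B_\lambda^2 .
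\]
Now take norms in \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
By \eqref{eq:square}, $\nbr{\Delta_{V,\pi}}^2-(\enu)^2\le\ell_w(V,\pi)\le\nbr{\Delta_{V,\pi}}^2$ on $\Vw\times\Pw$. Therefore
\[
\big\|\Delta_{\Vhat,\pihat}\big\|^2-(\enu)^2\le\ell_w(\Vhat,\pihat)=\inf\ell_w+\estat\le\eres^2+\estat .
\]
For the second claim, subtract $\Delta_{V_\lambda^*,\pi_\lambda^*}=0$ to get
\[
\nbr{\Delta_{V,\pi}}\le(1+\gamma)\nbr{V-V_\lambda^*}_\infty+\lambda\nbr{\log\pi-\log\pi_\lambda^*}_\infty,
\]
and take the infimum.
\end{proof}

\section{Proofs for the Theoretical Analysis}\label{app:analysis}

\subsection{Error Decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
r:=\big\|\Delta_{\VN,\pihat}\big\|,\qquad q:=\vnbr{\VN-\Vhat},\qquad t:=\sqrt{(\enu)^2+\estat}.
\]
The residuals of $(\VN,\pihat)$ and $(\Vhat,\pihat)$ are at distance $q$, so Proposition~\ref{prop:res} gives $r\le\sqrt{\eres^2+t^2}+q$. Proposition~\ref{prop:value} bounds the value error by $r+B_\lambda$. This proves \eqref{eq:sharp}.

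It remains to recover the published coefficients. Multiplying $r\le\eres+t+q$ by $2r$ gives
\[
2r^2\le2r\eres+\big(\tfrac14r^2+4t^2\big)+\big(\tfrac12r^2+2q^2\big),
\]
and consequently
\[
(r+B_\lambda)^2\le\tfrac54r^2+5B_\lambda^2\le2r\eres+4t^2+2q^2+5B_\lambda^2 .
\]
Let $G:=K+C_\infty$. We have $r\le C_\nu+\enu$ by the definition of $\enu$. Also $\eres\le G$ and $\enu\le2G$ by Assumption~\ref{as:bounded}. Hence
\[
2r\eres\le2C_\nu\eres+2G\enu,\qquad
4t^2\le8G\enu+4\estat,\qquad
5B_\lambda^2=10x^2+5xy\le16x^2+2y^2 .
\]
Since $\eres\le(1+\gamma)\eV+\epi$, we obtain \eqref{eq:main} with $4\estat$ in place of $2\ebar$. By Theorem~\ref{thm:stat}, $4\estat\le2\ebar$ with probability at least $1-\delta$.
\end{proof}

\subsection{Statistical Error}

We use Sauer's lemma: a family of sets of VC dimension $d$ has at most $(n+1)^d$ distinct intersections with a given set of $n$ points \citep{Sauer72}.

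\begin{proof}[Proof of Theorem~\ref{thm:stat}]
For $I\subseteq[T]:=\{1,\dots,T\}$, let $W_I:=\sup_\phi\big|\sum_{i\in I}(\phi(Z_i)-\EE\phi)\big|$, where $\phi$ ranges over all $\phi_{V,\pi,\nu}$. Since $|\widehat\ell_T-\ell_w|\le W_{[T]}/T$ everywhere, we have $\estat\le2W_{[T]}/T$.

\smallskip\noindent\textbf{(Counting)}
Fix at most $T$ transitions and let $\tau:=1/(100T)$. At each transition, compare $V(s)$, $V(s')$, $\lambda\log\pi(a|s)$ and $\nu(s,a)$ with all multiples of $\tau$ in $[-C,C]$. Each class undergoes at most $2T(200CT+1)\le402\,CT^2$ comparisons, and the increasing map $\pi\mapsto\lambda\log\pi$ preserves pseudo-dimension. By Sauer's lemma, the triples $(V,\pi,\nu)$ produce at most $J:=(403\,CT^2)^D$ patterns of outcomes.

Two triples with the same pattern differ by at most $\tau$ in each compared value. Write $\phi=2\nu d-\nu^2$, where the sampled residual $d$ satisfies $|d|\le4C$. At each of the fixed transitions,
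\[
|\phi-\phi'|=\big|(\nu-\nu')(2d-\nu-\nu')+2\nu'(d-d')\big|\le10C\tau+6C\tau=0.16\,C/T .
\]

\smallskip\noindent\textbf{(Independent samples)}
Suppose that $(Z_i)_{i\in I}$ are independent, with $m:=|I|\ge1$. Let $(Z_i')$ be an independent copy and $(\sigma_i)$ independent uniform signs. For $\theta>0$,
\begin{align*}
\EE e^{\theta W_I}
&\le\EE\exp\Big(\theta\sup_\phi\Big|\sum_{i\in I}\sigma_i\big(\phi(Z_i)-\phi(Z_i')\big)\Big|\Big)\\
&\le\EE\exp\Big(2\theta\sup_\phi\Big|\sum_{i\in I}\sigma_i\phi(Z_i)\Big|\Big)
\le2J\exp\big(0.32\,\theta C+2\theta^2mC^2\big).
\end{align*}
The first step uses Jensen's inequality and symmetry, and the second uses convexity. For the third, condition on $(Z_i)$, keep one triple per pattern, bound the maximum by a sum, and use $\cosh z\le e^{z^2/2}$. Since $M\ge1$, we have $0.32+\sqrt{8mM}\le3.2\sqrt{mM}$. Markov's inequality with $\theta=\sqrt{M/(2mC^2)}$ now gives
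\begin{equation}\label{eq:iid}
\PP\big(W_I>3.2\,C\sqrt{mM}\big)\le2Je^{-M}.
\end{equation}

\smallskip\noindent\textbf{(One trajectory)}
Let $k:=1+\lceil(M/b)^{1/\kappa}\rceil\le3\max(M/b,1)^{1/\kappa}$, and split $[T]$ into its nonempty residue classes modulo $k$. By the Markov property, $(Z_1,\dots,Z_i)$ and $Z_{i+k}$ depend on each other only through $(s_{i+1},s_{i+k})$. Their joint law is therefore within total variation $\beta_{k-1}\le\bar\beta e^{-M}$ of the product of their laws. By induction, the samples in a residue class $I$ are within total variation $|I|\bar\beta e^{-M}$ of independent ones.

Apply \eqref{eq:iid} to each class. Outside an event of probability at most $T(2J+\bar\beta)e^{-M}=\delta$, the Cauchy--Schwarz inequality gives
\[
W_{[T]}\le\sum_IW_I\le3.2\,C\sum_I\sqrt{|I|M}\le3.2\,C\sqrt{kTM}.
\]
Thus $\estat\le6.4\,C\sqrt{kM/T}\le\frac12\ebar$, because $3\cdot6.4^2<128$.
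\end{proof}

\section{A Counterexample to the Two Variants}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $\Scal=\Acal=\{0,1\}$, $R=0$ and $\gamma=\frac12$, with all states and actions independent and uniform. Let $\Vw$ and $\Hw$ consist of all functions bounded by $3$ and $6$ respectively, and let $\Pw=\{\pi:\pi\ge\lambda^2\}$. Then $V^*=0$, $V_\lambda^*=2\lambda\log2$, and $\pi_\lambda^*$ is uniform. For small $\lambda$, all approximation errors vanish. With $C_\pi=2\log(1/\lambda)$, the smoothing terms of \eqref{eq:main} are $o(\lambda)$.

For $j\in\{0,1,2\}$, let $V_j(s):=V_\lambda^*+js$, paired with the uniform policy. Its residual is $jf$, where $f(s)=\frac14-s$ has mean $-\frac14$. Hence
\[
\vnbr{V_j-V^*}^2=\nbr{jf-\lambda\log2}^2\ge j^2\nbr{f}^2+\tfrac12j\lambda\log2 .
\]
Since $0\in\Hw$, we have $\widehat\ell_T\ge0$, so any pair whose sampled residuals vanish is an empirical minimizer. The published statement prescribes no rule for breaking ties. Any $V_j$ can be the output, as the algorithm may return its initial point.

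For the first variant, consider the event that the path stays in state $0$, which has positive probability. On it, every $V_j$ is an empirical minimizer. Choose $\Vhat=V_1$ and $\VN=V_2$, so that $\estat=\nbr{f}^2$. The claimed bound is $4\nbr{f}^2+o(\lambda)$, whereas the squared error is at least $4\nbr{f}^2+\lambda\log2$. The bound fails for small $\lambda$.

For the second variant, choose $\Vhat=V_0$, which is a minimizer on every path, and $\VN=V_1$. The claimed bound is $\nbr{f}^2+o(\lambda)+2\ebar$, whereas the squared error is at least $\nbr{f}^2+\frac12\lambda\log2$. The bound fails on every path once $\lambda$ is small and $T$ is large.
\end{proof}

\end{document}
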